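# Precise Error of the ℓ₂-LASSO with Fourier, Hadamard and Other Flat Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ℓ₂-LASSO estimates a sparse vector $x_0\in\mathbb R^n$ from $y=Ax_0+z\in\mathbb R^m$. Thrampoulidis, Panahi, Guo and Hassibi computed its limiting squared error for Gaussian $A$. We compute it when the right singular vectors of $A$ are sampled from any fixed orthonormal basis with flat entries, and the singular values are arbitrary within a bounded range. This class contains Gaussian matrices, and also randomly subsampled Fourier, cosine and Hadamard matrices. The formula depends on $A$ only through its dimensions and singular values. It holds at every sparsity, every noise level $\sigma>0$ and every $\lambda>0$, including the range in which the estimate fits the noise. No ridge term or norm constraint is added to the program.

## 1. Introduction

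### 1.1 Motivation

Given $y=Ax_0+z$ and $\lambda>0$, the ℓ₂-LASSO, or square-root LASSO, returns a minimizer $\hat x$ of

$$\Phi(x):=\sqrt m\,\|y-Ax\|_2+\lambda\|x\|_1. \tag{1}$$

The main theorem of [1] gives the limit of the normalized error $\|\hat x-x_0\|_2^2/n$ when $A$ has i.i.d. Gaussian entries. In applications, $A$ often consists instead of randomly chosen rows of a fast orthogonal transform, and Gaussian comparison inequalities do not apply. Simulations suggest that these matrices behave like rows of a Haar orthogonal matrix [2]. We prove this for the error of (1).

### 1.2 Contribution

We keep the Gaussian noise and Gaussian signal amplitudes of [1]. We replace the Gaussian matrix by

$$A=O\,\mathrm{diag}(\text{singular values})\,(m\text{ random rows of }U),$$

where $O$ is any orthogonal matrix and $U$ is any flat orthogonal matrix. Theorem 2.1 gives the error, the optimal cost and the empirical law of $\hat x$ through two scalar equations. Gaussian matrices correspond to a Haar matrix $U$ and the Marchenko–Pastur spectrum.

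There are two obstacles. First, (1) is not strongly convex, so an approximate solution need not be close to an exact one. We deal with this by shifting the noise along one column of $A$ at a time.

Second, $A$ may have very sparse null vectors. For Walsh–Hadamard rows and any fixed $r$, with high probability some coset of a subgroup of order $2^r$ is never sampled. This gives a null vector with $n/2^r$ nonzero entries. Restricted isometry therefore fails at every linear sparsity, and $o(n)$ large entries of $\hat x$ could conceivably dominate the error. Proposition 2.2 excludes this by alternating between the randomness of the rows and that of the signs of $\hat x$.

### 1.3 Relevant Literature

For Gaussian matrices, precise results now cover general losses and regularizers [3], correlated columns [4] and minimum-$\ell_1$ interpolation [5]. Han and Shen [6] extended the LASSO formula to independent non-Gaussian entries. Zhang et al. [7] treat the $\ell_1$ penalty with Lipschitz losses and independent rows satisfying a Poincaré inequality. Subsampled transforms fall outside these models.

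For rotationally invariant matrices, see [2] for the constrained LASSO at small noise, [8] for replica predictions, and [9] for penalized least squares. Our equations are the square-root analogue of those in [8, 9].

The closest result is that of Dudeja, Sen and Lu [10]. They prove universality of the error over a class that includes randomly signed subsampled transforms, but they require a strongly convex regularizer. The recent paper [11] uses an $\ell_4$ criterion to study the phase transition of basis pursuit, which concerns exact recovery. To our knowledge, the noisy squared error of an $\ell_1$-penalized estimator without strong convexity has not been determined for subsampled transforms.

Several of our tools are borrowed:

- Constructing approximate optimality conditions by message passing is due to Bayati and Montanari [12]. We use the orthogonal/vector iteration of [13], started at stationarity as in [14].
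- Universality of such iterations for a fixed number of steps is known [10, 15]. We need a growing number of steps and give a direct proof. Lemma 2.2 is related to the asymptotic freeness results of [16].
- Step 1 of Proposition 2.2 adapts the use of Maurey's method and level sets in restricted isometry proofs [17].
- The shift identity (15) is a form of the local linearity behind the LASSO degrees-of-freedom formula [18].

## 2. Analysis

### 2.1 Problem Setup

Fix $\sigma,\lambda>0$ and $K\ge2$. Let $n\to\infty$ with $\delta:=m/n\in[1/K,1-1/K]$ and any $0\le k\le n$. The objects $A,x_0,z$ are independent and satisfy the following.

- $A=O\,\mathrm{diag}(d^{(1)},\dots,d^{(m)})\,U_\Omega$. Here $O$ is a deterministic orthogonal matrix, and the $d^{(i)}\in[1/K,K]$ are deterministic with empirical law $\nu$. The rows of $U_\Omega$ are drawn one after another, uniformly and without replacement, from a deterministic $n\times n$ orthogonal matrix $U$.
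- $U$ is *flat*:
$$\frac1n\sum_{i}\exp(nU_{ij}^2/K^2)\le2\quad\text{for every }j. \tag{2}$$
- $x_0$ has a uniformly random support of size $k$, and its nonzero entries are i.i.d. $\mathcal N(0,1)$.
- $z$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries.

Condition (2) holds for some $K$ whenever $\max|U_{ij}|=O(n^{-1/2})$. It implies $\max|U_{ij}|\le K\sqrt{\log(2n)/n}$.

If (1) has several minimizers, $\hat x$ denotes the lexicographically least, for any ordering of the coordinates that does not depend on $z$.

We write $\|\cdot\|$ for the Euclidean norm and $|v|_p=(n^{-1}\sum_i|v_i|^p)^{1/p}$. Constants $c,C>0$ depend only on $\sigma,\lambda,K$, and $n$ is large. Put

$$\ell=\log n,\qquad T=2\lceil(\log\log n)^{1/3}\rceil .$$

A random quantity is *small* if its absolute value is at most $T^{-c}$ with probability at least $1-T^{-c}$. We write $u\simeq v$ if $|u-v|_2$ is small, and likewise for scalars.

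### 2.2 Preliminaries

The noise is rotationally invariant, so we may drop $O$. After reordering rows and adding zero rows, $A=DU$ with $D=\mathrm{diag}(d_1,\dots,d_n)$. The $d_i$ are a uniformly random permutation of the singular values together with $n-m$ zeros. Let $\Omega=\{i:d_i>0\}$ and $z_i=\sigma\xi_i1_{i\in\Omega}$, where $\xi$ is standard Gaussian.

Let $G\sim\mathcal N(0,1)$. Independently, let $X_0$ be standard Gaussian with probability $k/n$ and zero otherwise. Let $\eta(x;\theta)=\mathrm{sign}(x)(|x|-\theta)_+$. For $\kappa\ge0$ and $\tau>0$, put

$$H(d)=\frac{d^2}{d^2+\kappa},\quad \rho=\delta\,\mathbb E_\nu H,\quad a=\frac{\delta\,\mathbb E_\nu H^2}{\rho^2}-1,\quad b=\frac{\delta\,\mathbb E_\nu[H^2/d^2]}{\rho^2}.$$

Define $\theta>0$ by $\mathbb P(|X_0+\tau G|>\theta)=\rho$, and set

$$X=\eta(X_0+\tau G;\theta),\qquad \alpha^2=\mathbb E(X-X_0)^2,\qquad \varsigma^2=\frac{\alpha^2-\rho^2\tau^2}{(1-\rho)^2}, \tag{3}$$

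$$\Lambda=\frac{\rho\theta}{1-\rho}\Big(\mathbb E_\nu\frac{\sigma^2+\varsigma^2d^2}{(d^2+\kappa)^2}\Big)^{-1/2},\qquad \chi=\frac{\rho\theta}{(1-\rho)\lambda},\qquad \mu=\chi\kappa .$$

The scalar system for $(\kappa,\tau)$ is

$$\tau^2=a\varsigma^2+b\sigma^2,\qquad \min\{\kappa,\ \Lambda-\lambda\}=0. \tag{4}$$

Extend $H$ smoothly from $[1/K,K]$ to $[0,K]$ so that it vanishes near $0$. Define

$$f(p,x)=\frac{\eta(x+p;\theta)-x-\rho p}{1-\rho},\qquad g(q,\xi,d)=q+\frac{H(d)}{\rho d}(\sigma\xi-dq).$$

Evaluate $f$ at $(\tau G,X_0)$. Evaluate $g$ at independent $\varsigma G$, $\xi\sim\mathcal N(0,1)$ and $d$ uniform among $d_1,\dots,d_n$. Gaussian integration by parts gives

$$\mathbb E\,\partial_pf=\mathbb E\,\partial_qg=0,\qquad \mathbb Ef^2=\varsigma^2,\qquad \mathbb Eg^2=a\varsigma^2+b\sigma^2. \tag{5}$$

Since $0\le H\le1$, we also have

$$\mathbb E(\partial_pf)^2=\frac\rho{1-\rho},\qquad \mathbb E(\partial_qg)^2=a\le\frac{1-\rho}\rho. \tag{6}$$

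**Lemma 2.1.** *System (4) has a solution. Every solution satisfies $\kappa\le C$ and $c\le\rho,\theta,\tau,\varsigma,\chi\le C$. The constants remain valid for all regularizer parameters in $[\lambda,\lambda+1]$.*

*Proof.* By Cauchy–Schwarz, $a\ge1/\delta-1$ and $b\ge1/(\delta K^2)$. The first equation of (4) thus implies $\tau^2\ge c(\sigma^2+\varsigma^2)$, and hence $\Lambda\ge c\theta/\tau$. Also $\mathbb P(|G|>\theta/\tau)\le\rho$, and $\rho\to0$ as $\kappa\to\infty$. So there is a $\kappa_1$ such that the first equation forces $\Lambda>\lambda+1$ whenever $\kappa\ge\kappa_1$.

Let $\kappa\le\kappa_1$. As $\tau\to\infty$, the ratio $\varsigma^2/\tau^2$ converges uniformly to its value for $X_0=0$. In that case $f$ has no Hermite component of degree below two, so the limit is at most $\frac12\mathbb E(\partial_pf)^2$. By (6), the function $E:=a\varsigma^2+b\sigma^2-\tau^2$ is negative for all $\tau\ge\tau_1$, for some constant $\tau_1$. It is positive for all $\tau\le\tau_0$, for some $\tau_0>0$.

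Apply Brouwer's theorem to the map $(\kappa,\tau)\mapsto(\kappa+\lambda-\Lambda,\ \tau+E)$ followed by projection onto $[0,\kappa_1]\times[\tau_0,\tau_1]$. A fixed point has $E=0$ and $\kappa<\kappa_1$, and so solves (4). The remaining bounds follow by compactness. ∎

From now on $(\kappa,\tau)$ is any solution of (4).

### 2.3 Introducing a Simpler Iteration

We generate all randomness from independent standard Gaussian vectors $\omega^1,\dots,\omega^5\in\mathbb R^n$. The support of $x_0$ consists of the indices of the $k$ largest entries of $\omega^1$, and the amplitudes are taken from $\omega^2$. The $d_i$ are ordered like the entries of $\omega^3$, and $\xi=\omega^4$. Write $\omega_i\in\mathbb R^5$ for the variables at index $i$.

We need smooth versions of $f$ and $g$. Mollify the quantile function of $d_1,\dots,d_n$ at scale $\ell^{-2}$, and compose it with the normal distribution function to obtain $\bar d$. The quantile function is monotone and bounded. Normalized ranks differ from the normal distribution function by $O(n^{-1/2})$ in $L^2$. Hence $\mathbb E|d-\bar d(\omega^3)|_2^2\le C\ell^{-2}$.

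Smooth the support indicator in the same way. Truncate the arguments $\omega^2,\xi,q$ by a smooth, odd, 1-Lipschitz function that is the identity on $[-\ell,\ell]$ and is bounded by $2\ell$. Mollify $\eta$ with an even kernel at scale $1/\ell$. Under the Gaussian inputs of (5), these changes move $f$ and $g$ by $O(1/\ell)$ in $L^2$.

Finally, subtract $O(1/\ell)$ times the first argument and multiply by a constant $1+O(1/\ell)$, so that (5) again holds *exactly*. Call the results $\bar f(p,\omega_i)$ and $\bar g(q,\omega_i)$. Their derivatives of orders one to three are bounded by $\ell^C$. The derivatives $\partial_p\bar f,\partial_q\bar g,\partial_\xi\bar g$ are bounded by $C$.

With functions acting entrywise, set $p^0=0$ and

$$p^{t+1}=V_tf_t(p^t,\omega),\qquad (V_t,f_t)=\begin{cases}(U,\ \varsigma\omega^5)&t=0,\\ (U^{\mathsf T},\ \bar g)&t\text{ odd},\\ (U,\ \bar f)&t\ge2\text{ even}.\end{cases} \tag{7}$$

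The target standard deviation of $p^t_i$ is $\tau_t=\varsigma$ for odd $t$ and $\tau_t=\tau$ for even $t\ge2$. Each $p^t$ is odd in $(\omega^2,\omega^4,\omega^5)$, so $\mathbb Ep^t=0$. For $t\le T+1$, it is an $\ell^{CT}$-Lipschitz function of $\omega$.

### 2.4 Analyzing the Iteration

#### 2.4.1 Delocalization

**Lemma 2.2.** *Let $V_0,\dots,V_r$ be deterministic orthogonal matrices with entries bounded in absolute value by $e\le1$. Let $F_1,\dots,F_r$ be diagonal with entries in $[-1,1]$. Suppose each vector $\operatorname{diag}F_s$ is a 1-Lipschitz function of a common standard Gaussian vector, and $|\mathbb E\operatorname{diag}F_s|_1\le e$. Then $W=V_0F_1V_1\cdots F_rV_r$ satisfies*

$$\frac1n\,\mathbb E\sum_{i,j}W_{ij}^4\le(8r+8)^{4/3}\,e^{4^{-r}}.$$

*Proof.* Let $\Gamma_r$ be the supremum of the left side over such products with at most $r$ diagonal factors. Clearly $\Gamma_0\le e^2$. Write $W=V_0F_1W'$. Then

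$$\sum_{i,j}W_{ij}^4=\sum_l(F_1)_{ll}Z_l,\qquad Z_l=\sum_{i,j}(V_0)_{il}W_{ij}^3W'_{lj}.$$

The entrywise cube of $W$ has operator norm at most one, so $|Z_l|\le1$.

Differentiate $Z_l$ in a unit direction of the Gaussian space. Since $\|\dot W\|_F\le r$, the term containing $\dot W$ is at most

$$3e\|\dot W\|_F\Big(\sum_{i,j}W_{ij}^4W_{lj}'^{\,2}\Big)^{1/2}\le3re.$$

The other term is at most the Euclidean norm of row $l$ of $\dot W'$. By the product rule, that norm is at most the sum, over $2\le s\le r$, of the $\ell_\infty$ norms of row $l$ of $V_1F_2\cdots V_{s-1}$. Bound these by $\ell_4$ norms. The Gaussian Poincaré inequality gives

$$\frac1n\sum_l\operatorname{Var}Z_l\le18r^2e^2+2r^2\Gamma_{r-1}^{1/2}.$$

Since $|\mathbb E(F_1)_{ll}Z_l|\le|\mathbb E(F_1)_{ll}|+(\operatorname{Var}Z_l)^{1/2}$, we obtain $\Gamma_r\le e+5re+2r\Gamma_{r-1}^{1/4}$. The claim follows by induction. ∎

We call such products *centered words*. Below, the diagonal factors have bounds and Lipschitz constants at most $\ell^{CT}$, and $r\le CT$. After rescaling, the diagonal of a centered word has root mean square at most $\ell^{CT^2}e^{4^{-CT}}$.

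#### 2.4.2 Concentration

Call a quantity *negligible* if it is $O(\exp(-\sqrt\ell))$.

**Lemma 2.3.** *Let $1\le s,s'\le T+1$ have equal parity. Let $(N,N')$ be centered Gaussian and independent of $\omega$, with covariance equal to the average over $i$ of the covariance of $(p_i^s,p_i^{s'})$. Its variances differ negligibly from $\tau_s^2$. If $\|\nabla^2\varphi(Y)\|\le\ell^C(1+\|Y\|^2)$, then*

$$\frac1n\sum_i\big|\mathbb E\varphi(p^s_i,p_i^{s'},\omega_i)-\mathbb E\varphi(N,N',\omega_i)\big|$$

*is negligible.*

*Proof.* We track two copies $\omega,\omega'$ with an arbitrary entrywise correlation in $[0,1]$. Let $e_t\ge n^{-1/3}$ be the least number such that the following hold for every such correlation and all $s,s'\le t$ of equal parity:

1. $|\mathbb E\,\partial_pf_s(p^s,\omega)|_1\le e_t$.
2. $\big|\mathbb E|f_s(p^s,\omega)|_2^2-\tau_{s+1}^2\big|\le e_t$.
3. Take the entrywise product of any first partial derivative of $f_s$ along the $\omega$-iteration with any first partial derivative of $f_{s'}$ along the $\omega'$-iteration. Its mean is within $e_t$ of a constant vector in $|\cdot|_1$.

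Thus $e_0=n^{-1/3}$, which also bounds the entries of $U$.

Let $F_r$ and $E_r^h$ be the diagonal matrices of $\partial_pf_r$ and $\partial_{\omega^h}f_r$. The Jacobian of $p^{s+1}$ with respect to $\omega^h$ is

$$J_h^{s+1}=\sum_{r=0}^sV_sF_sV_{s-1}\cdots F_{r+1}V_rE_r^h. \tag{8}$$

For $s\le t$, each summand is a centered word times a bounded diagonal matrix. So $\operatorname{diag}J_h^{s+1}$ has root mean square at most $e':=\ell^{CT^2}e_t^{4^{-CT}}$.

Next expand $J_h^{s+1}(\omega)J_h^{s'+1}(\omega')^{\mathsf T}$. Each term has one factor that need not be centered, the middle factor $E_r^h(\omega)E_{r'}^h(\omega')$. Functions $f_r$ of opposite parity use disjoint coordinates of $\omega_i$. Hence this factor vanishes unless $r,r'$ have equal parity, and in that case $V_rV_{r'}^{\mathsf T}=I$.

By property 3, the middle factor is a scalar plus a centered factor. The centered part yields a centered word. The scalar part cancels $V_rV_{r'}^{\mathsf T}$ and creates the new middle factor $F_{r+1}(\omega)F_{r'+1}(\omega')$. Repeat until one side is exhausted. What remains is either a deterministic multiple of $I$, or a centered word times a diagonal matrix. Thus, after enlarging $C$, the diagonal of the product is within $e'$ of a deterministic constant vector in root mean square.

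We now use Gaussian interpolation [19, Sec. 6.1]. Let $Y$ be a centered Lipschitz function of a standard Gaussian vector $\gamma$. Let $\gamma_u$ be a copy of $\gamma$ with correlation $u$, and put $S=\int_0^1\nabla Y(\gamma_u)\nabla Y(\gamma)^{\mathsf T}du$. For an independent $Y'\sim\mathcal N(0,\Sigma)$,

$$\mathbb E\varphi(Y)-\mathbb E\varphi(Y')=\frac12\int_0^1\mathbb E\big\langle\nabla^2\varphi(\sqrt v\,Y+\sqrt{1-v}\,Y'),\,S-\Sigma\big\rangle\,dv. \tag{9}$$

Apply this to $Y_i=(p_i^s(\omega),p_i^{s'}(\omega'),\omega_i,\omega_i')$, with $s,s'\le t+1$ of equal parity. The nonconstant entries of $S_i$ are integrals of the diagonal entries just estimated. So, on average over $i$, $S_i$ is within $Ce'$ of one deterministic matrix whose blocks between $p$ and $\omega$ vanish. Since $\mathbb ES_i=\operatorname{Cov}Y_i$, we may take this matrix to be the averaged covariance with those blocks set to zero. By orthogonality of $V_{s-1}$ and property 2, the averaged variance of $p^s_i$ is within $e_t$ of $\tau_s^2$.

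The fourth moments of $Y_i$ are at most $\ell^{CT}$. Hence (9) gives the asserted approximation, also for two copies, with error $\ell^{CT}e'$. Apply it to the functions in properties 1–3 and use the exact identities (5). This yields

$$e_{t+1}\le\ell^{CT^2}e_t^{4^{-CT}}.$$

All errors are therefore at most $\ell^{CT^2}\exp(-4^{-CT^2}\ell)$. Since $T^2=O((\log\ell)^{2/3})$, this equals $\exp(-\ell^{1-o(1)})$. ∎

#### 2.4.3 Approximate Optimality

Put $p=p^T$ and $q=p^{T-1}$, and define

$$\psi=x_0+p,\qquad \tilde x=\eta(\psi;\theta),\qquad \tilde s=\frac{\psi-\tilde x}{\theta},\qquad \tilde u_i=\frac{z_i-d_iq_i}{\chi(d_i^2+\kappa)}\quad(i\in\Omega),$$

with $\tilde u_i=0$ outside $\Omega$. Then $\tilde s$ is a subgradient of the $\ell_1$ norm at $\tilde x$. Let $\partial_j$ denote the derivative along $\xi\mapsto\xi+tAe_j/\sigma$, which moves $y$ to $y+tAe_j$.

**Proposition 2.1.**

*(a) $\mathbb E|p|_4^4\le C$. If $\|\nabla\varphi(Y)\|\le1+\|Y\|^2$, then*
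$$\mathbb E\Big|\frac1n\sum_j\varphi(p_j,x_{0,j})-\mathbb E\varphi(\tau G,X_0)\Big|\le C/\ell .$$

*(b) $\|\tilde u\|^2/m\simeq\lambda^2/\Lambda^2$ and $z^{\mathsf T}\tilde u/m\simeq\sigma^2\chi^{-1}\mathbb E_\nu(d^2+\kappa)^{-1}$.*

*(c) $A^{\mathsf T}\tilde u\simeq\lambda\tilde s$ and $y-A\tilde x\simeq\mu\tilde u$.*

*(d) $n^{-1}\sum_j\mathbb E(\partial_j\psi_j-1)^2\le1/T$.*

*Proof.* (a), (b). Lemma 2.3 bounds the fourth moments of $p$ and $q$. Replacing $x_0$ by its smoothed version and mollifying $\varphi$ at scale $1/\ell$ costs $O(1/\ell)$. Lemma 2.3 then gives the mean of the empirical average, and the Poincaré inequality bounds its variance by $\ell^{CT}/n$. The same argument for $(q_i,\xi_i,d_i)$ gives (b).

(c). Let $r_t$ be the correlation of the Gaussian pair that Lemma 2.3 associates with $(p^t,p^{t+2})$. For standard Gaussians $G,G'$ with correlation $r$, put

$$R_f(r)=\mathbb E f(\tau G,X_0)f(\tau G',X_0)/\varsigma^2,$$

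and define $R_g$ in the same way. Orthogonality and Lemma 2.3 give $r_{t+1}=R(r_t)+O(1/\ell)$, where $R$ alternates between $R_g$ and $R_f$.

The function $R_g$ is affine, with $R_g(1)=1$ and slope $a\varsigma^2/\tau^2\ge c$. By Hermite expansion, $R_f$ is a power series with nonnegative coefficients summing to one. The coefficients of degree at least two sum to at least $c$, by compactness and because $f$ is not affine in $p$. For $i\ge2$ and $|r|\le1$ we have $i(1-r)-(1-r^i)\ge(1-r)^2$. Therefore

$$1-R_f(r)\le R_f'(1)(1-r)-c(1-r)^2.$$

By (6), $R_f'(1)R_g'(1)\le1$. So for odd $t$, the quantity $\Delta_t=1-r_t$ obeys $\Delta_{t+2}\le\Delta_t-c\Delta_t^2+C/\ell$. It follows that $\Delta_{T-1}\le C/T$, and hence $p^{T+1}\simeq q$.

By the fourth-moment bounds, removing the smoothing in the last two steps of (7) causes small errors. With $w=\tilde x-x_0$, these two steps become

$$U(w+\theta\tilde s)\simeq q+\frac\chi\rho D\tilde u,\qquad U(w-\chi\lambda\tilde s)\simeq q .$$

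Subtract and use $\theta+\chi\lambda=\chi\lambda/\rho$ to get $\lambda U\tilde s\simeq D\tilde u$. Then $Uw\simeq q+\chi D\tilde u$, so $z-DUw\simeq\chi\kappa\tilde u$.

(d). We have $\partial_j\psi_j=(J_4^{t}DU)_{jj}/\sigma$ with $t=T$. Only odd $r$ contribute to (8). For these, $E_r^4D/\sigma$ is within $O(1/\ell)$, in root mean square along the diagonal, of $I+F$, where

$$F=\mathrm{diag}\big(H(\bar d(\omega^3))-\mathbb EH(\bar d)\big)/\rho .$$

Making this replacement costs at most $C^T/\ell$. The terms containing $F$ are centered words. In the terms containing $I$, the final $U^{\mathsf T}U$ cancels. This leaves $I$ when $r=T-1$, and a centered word times a diagonal matrix otherwise. Lemma 2.2 completes the proof. ∎

Since $\lambda\le\Lambda$, we may project $\tilde u$ onto the ball of radius $\sqrt m$ without affecting (b) or (c). We do so from now on.

### 2.5 Controlling the Large Entries

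Put $M_1=(\log\sqrt n)^3$, $M_2=(12\log M_1)^3$ and $M_*=(12\log M_2)^3$. Then $M_*\to\infty$ and $M_*=O(\log^3T)$. In particular, $M_*$ times a small quantity is small. Write $x_I$ for $x$ with its entries outside $I$ set to zero.

**Proposition 2.2.** *With probability at least $1-1/T$, every minimizer $x$ of (1) and every index set $I$ satisfy*

$$|x_I|_2\le C\big(|Ax_I|_2+M_*|x_I|_1+1/M_*\big). \tag{10}$$

*Proof.* Define $[v]_B=\big|\min(|v|,B)\big|_2$, with the minimum taken entrywise. This quantity is subadditive in $v$.

*Step 1: randomness of the rows.* Let $B\to\infty$ with $B\le\sqrt n$, and let $M=\log^3B$. We claim that, with probability at least $1-C(\log B)/B$,

$$[Uv]_B\le C\big(|Av|_2+[v]_M\big)+o(1)\qquad\text{for all }|v|_2\le1. \tag{11}$$

The entries of $v$ of size at most $M$ contribute at most $C[v]_M$. The remaining entries have $|\cdot|_1$ norm at most $1/M$. So it suffices to prove $[Uv]_B\le C|Av|_2+o(1)$ when $|v|_1\le1/M$.

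Such a $v$ is the mean of a random vector with values in $\{\pm(n/M)e_j\}$. Let $\bar v$ be the average of $N$ independent copies, and let $h=\log B$. Symmetrization, Khintchine's inequality and (2) give

$$\big(\mathbb E|U(\bar v-v)|_h^h\big)^{1/h}\le Ch\sqrt{n/N}/M .$$

For each dyadic $t\in[1/B,B]$, take $N=\lceil C_1nh^2/(Mt)^2\rceil$ with $C_1$ large. By Markov's inequality, some realization of $\bar v$ has $|(U\bar v-Uv)_i|\le t/4$ for all but $n/B^3$ indices.

There are at most $\binom{2n+N}{N}\le B^{CN}$ possible vectors $\bar v$. Each defines a deterministic set $S=\{i:|(U\bar v)_i|>3t/4\}$. Chernoff's bound for sampling without replacement gives $\mathbb P(|S\cap\Omega|<\delta|S|/2)\le\exp(-\delta|S|/8)$. So with probability at least $1-1/B$, all these sets satisfy $|S|\le C|S\cap\Omega|+CNh$. Consequently

$$\#\{i:|(Uv)_i|>t\}\le C\,\#\{i\in\Omega:|(Uv)_i|>t/2\}+CNh+Cn/B^3.$$

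Only levels $t\le t_*:=\min\{B,K\sqrt{n\log(2n)}/M\}$ can be occupied. Multiply by $t^2/n$ and sum over them:

$$[Uv]_B^2\le C\big(|Av|_2^2+h^4/M^2+ht_*^2/n+1/B\big).$$

The last three terms are $o(1)$. For $ht_*^2/n$, use the first bound on $t_*$ if $B\le n^{1/4}$ and the second otherwise. This proves (11).

*Step 2: randomness of the signs.* Let $M\in\{M_1,M_2\}$ and $B=M^{12}$. By convex duality, $\min\Phi=\max_{u\in\mathcal C}u^{\mathsf T}y$, where

$$\mathcal C=\{u:\|u\|\le\sqrt m,\ \|A^{\mathsf T}u\|_\infty\le\lambda\}.$$

Let $u$ be the projection of $M^3y$ onto $\mathcal C$, and let $s=A^{\mathsf T}u/\lambda\in[-1,1]^n$. The vector $u$ maximizes $u^{\mathsf T}y-\|u\|^2/(2M^3)$ over $\mathcal C$, so $u^{\mathsf T}y\ge\min\Phi-m/(2M^3)$. Hence every minimizer $x$ satisfies

$$\mathcal V(x):=\frac1n\sum_j(|x_j|-s_jx_j)\le CM^{-3}.$$

We claim that, with probability at least $1-\exp(-n/B)$,

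$$[v]_M\le C[Uv]_B+C\sqrt{M\,\mathcal V(v)}+o(1)\qquad\text{for all }|v|_2\le1. \tag{12}$$

At most $n/B^2$ entries of $Uv$ exceed $B$ in absolute value. The vectors in the $|\cdot|_2$ unit ball whose transforms are that sparse have a deterministic $1/B$-net of size at most $\exp(n/B)$. So some net point $v^\circ$ satisfies $|v-v^\circ|_2\le[Uv]_B+1/B$.

Let $\beta_j$ be $v_j^\circ$ clipped to $[-M,M]$. Then

$$\beta_j^2\le s_j\beta_j|\beta_j|+8(v_j-v_j^\circ)^2+2M(|v_j|-s_jv_j).$$

Indeed, if $|v_j-v_j^\circ|\ge|\beta_j|/2$, the second term is at least $2\beta_j^2$. Otherwise $v_j$ has the sign of $\beta_j$ and $|v_j|\ge|\beta_j|/2$, so the third term is at least $\beta_j^2-s_j\beta_j|\beta_j|$.

Given $A$ and the support of $x_0$, the vector $y$ is centered Gaussian with bounded covariance. For a fixed net point, $\sum_js_j\beta_j|\beta_j|$ is an odd, $CM^5\sqrt n$-Lipschitz function of $y$. By Gaussian concentration and a union bound, it is at most $CM^5n/\sqrt B=Cn/M$ at all net points, with the stated probability. Summing the last display over $j$ proves (12).

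*Step 3: alternation.* We may assume $|x_I|_2\ge1/M_*$. Put $v=x_I/|x_I|_2$. For both values of $M$ in Step 2, $M\mathcal V(v)\le C/M$. Start from $1=[Uv]_{\sqrt n}$, and apply (11) and (12) alternately along the chain

$$[Uv]_{\sqrt n}\ \to\ [v]_{M_1}\ \to\ [Uv]_{M_1^{12}}\ \to\ [v]_{M_2}\ \to\ [Uv]_{M_2^{12}}\ \to\ [v]_{M_*}.$$

This gives $1\le C|Av|_2+C[v]_{M_*}+o(1)$. Since $[v]_{M_*}^2\le M_*|v|_1$, inequality (10) follows. The five failure probabilities sum to less than $1/T$. ∎

With exponentially high probability, $\Phi(x_0)\le Cn$ and $|y|_2\le C$. Every minimizer then has $|x|_1+|Ax|_2\le C$. By (10), it also has $|x|_2\le CM_*$.

### 2.6 Back from the Iteration to the LASSO

**Theorem 2.1 (LASSO error and cost).** *Under the assumptions of Section 2.1, let $(\kappa,\tau)$ be any solution of (4). Then, in probability,*

$$\frac1n\|\hat x-x_0\|^2-\alpha^2\to0,\qquad \frac1n\Phi(\hat x)-\big(\delta\mu+\lambda\,\mathbb E|X|\big)\to0 .$$

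*More generally, for every fixed $\varphi$ with $\|\nabla\varphi(Y)\|\le1+\|Y\|$,*

$$\frac1n\sum_j\varphi(\hat x_j,x_{0,j})-\mathbb E\varphi(X,X_0)\to0 .$$

*If $\liminf\kappa>0$, these limits hold uniformly over all minimizers of (1).*

*Proof.* By Proposition 2.1, it suffices to show $|\hat x-\tilde x|_2\to0$. For $x$ with residual $r=y-Ax$, define

$$\mathcal G(x)=\frac1n\big(\sqrt m\|r\|-\tilde u^{\mathsf T}r\big)+\frac\lambda n\sum_j(|x_j|-\tilde s_jx_j).$$

Both terms are nonnegative, and

$$\frac{\Phi(x)}n=\frac{\tilde u^{\mathsf T}y}n+\mathcal G(x)+\frac{(\lambda\tilde s-A^{\mathsf T}\tilde u)^{\mathsf T}x}n. \tag{13}$$

The last term is small uniformly over $|x|_2\le CM_*$. By (4) and Proposition 2.1(b), either $\mu=0$ or $\|\tilde u\|^2/m\simeq1$. Hence $\mathcal G(\tilde x)$ is small. Since $\Phi(\hat x)\le\Phi(\tilde x)$, we obtain

$$\mathcal G(\hat x)\simeq0,\qquad \Phi(\hat x)/n\simeq\Phi(\tilde x)/n\simeq\delta\mu+\lambda|\tilde x|_1. \tag{14}$$

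*Step 1: most $\hat x_j$ lie between $0$ and $\tilde x_j$.* If $0<t<\hat x_j(y)$, then

$$\hat x(y-tAe_j)=\hat x(y)-te_j. \tag{15}$$

To see this, note that near these two points the two objectives differ only by a translation and a constant. By convexity, being a minimizer is a local property. So is being lexicographically least among the minimizers.

For $0<\epsilon<\min(1,\theta)$, let

$$\mathcal B_j=\{\hat x_j>\epsilon,\ \psi_j\le\theta-\epsilon\}.$$

On $\mathcal B_j$ we have $|\hat x_j|-\tilde s_j\hat x_j\ge\epsilon^2/\theta$. By (14), there is an $\epsilon_0=T^{-c}\ge1/T$ such that

$$\frac1n\sum_j\mathbb P(\mathcal B_j)\le C\epsilon_0/\epsilon^2. \tag{16}$$

Condition on everything except $\xi$, and shift $\xi$ by $-tAe_j/\sigma$. The shift has norm at most $Kt/\sigma$, so its likelihood ratio has $L^2$ norm at most $\exp(Ct^2)$. Cauchy–Schwarz gives two bounds, both averaged over $j$:

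- By (16), the shifted data lie in $\mathcal B_j$ with probability at most $C\exp(Ct^2)\sqrt{\epsilon_0}/\epsilon$.
- By integrating Proposition 2.1(d) along the shift, the shifted $\psi_j$ differs from $\psi_j-t$ by more than $\epsilon$ with probability at most $t\exp(Ct^2)\sqrt{\epsilon_0}/\epsilon$.

Now suppose $\hat x_j>(\tilde x_j)_++5\epsilon$ and $|\psi_j|\le t_0$. Choose a multiple $t$ of $\epsilon$ between $(\tilde x_j)_++2\epsilon$ and $(\tilde x_j)_++3\epsilon$. By (15), the shifted $\hat x_j$ exceeds $\epsilon$. Also $\psi_j-t\le\theta-2\epsilon$. So one of the two events above occurs for this $t$.

Take $\epsilon=\epsilon_0^{1/8}$ and $t_0=c\sqrt{\log T}$ with $c$ small. A union bound over the $O(t_0/\epsilon)$ values of $t$ gives average probability at most $T^{-c}$. By Proposition 2.1(a), the event $|\psi_j|>t_0$ also has average probability at most $T^{-c}$. Negative entries are handled symmetrically.

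Let $I$ be the set of $j$ for which $\hat x_j$ is farther than $5\epsilon$ from the segment joining $0$ and $\tilde x_j$. We have shown that $|I|/n$ is small. Hence so is $|\hat x_I|_1\le CM_*\sqrt{|I|/n}$. Outside $I$ we have $|\hat x_j-\tilde x_j|\le|\tilde x_j|-|\hat x_j|+10\epsilon$. Therefore

$$|\hat x-\tilde x|_1\le|\tilde x|_1-|\hat x|_1+\text{a small term}. \tag{17}$$

*Step 2: a lower bound on $|\hat x|_1$.* Repeat the construction, using the same $\omega$, with $\lambda'=\lambda+T^{-c'}$ and any corresponding solution of (4). Mark its objects with primes. By the primed version of (13),

$$(\lambda'-\lambda)\big(|\tilde x'|_1-|\hat x|_1\big)=\frac{\Phi'(\tilde x')-\Phi'(\hat x)}n+\frac{\Phi(\hat x)-\Phi(\tilde x')}n\le T^{-c}$$

with probability tending to one. The exponent $c$ does not depend on $c'$. Choosing $c'<c$ gives $|\hat x|_1\ge|\tilde x'|_1-o_{\mathbb P}(1)$.

It remains to compare $\tilde x'$ with $\tilde x$. Evaluate (13) and its primed version at both points. This gives

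$$\mathcal G(\tilde x')+\mathcal G'(\tilde x)\to0,\qquad \Phi(\tilde x')-\Phi(\tilde x)=o_{\mathbb P}(n).$$

Fix $\epsilon>0$. Since $\mathcal G'(\tilde x)\to0$, all but $o_{\mathbb P}(n)$ of the indices with $|\psi_j|\ge\theta+\epsilon$ satisfy $|\psi'_j|\ge\theta'-\epsilon$. The law of $X_0+\tau G$ has bounded density, so Proposition 2.1(a) gives $\rho\le\rho'+o(1)$. By symmetry, $\rho-\rho'\to0$. Since $d\rho/d\kappa\le-c$, also $\kappa-\kappa'\to0$.

Along a subsequence with $\kappa\to0$, both $\mu$ and $\mu'$ tend to zero. Along a subsequence with $\kappa$ bounded away from zero, the first term of $\mathcal G'(\tilde x)$ forces $|\tilde u-\tilde u'|_2\to0$. The formula for $z^{\mathsf T}\tilde u$ then gives $\chi-\chi'\to0$. In both cases $\mu-\mu'\to0$. By (14) and its primed version, $|\tilde x|_1-|\tilde x'|_1\to0$. Together with (17), this proves $|\hat x-\tilde x|_1\to0$.

*Step 3: from $\ell_1$ to $\ell_2$.* Let $\hat r=y-A\hat x$. By (14) and Step 2, both $\sqrt m\|\hat r\|$ and $\tilde u^{\mathsf T}\hat r$ equal $\mu m+o_{\mathbb P}(n)$. Expanding the square gives $|\hat r-\mu\tilde u|_2\to0$. Hence $|A(\hat x-\tilde x)|_2\to0$.

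The vector $\hat x_{I^c}-\tilde x$ tends to zero in $|\cdot|_1$. It is bounded entrywise by $|\tilde x|+1$, which has bounded fourth moment. It therefore tends to zero in $|\cdot|_2$, and so $|A\hat x_I|_2\to0$. Also $M_*|\hat x_I|_1$ is small. Now (10) gives $|\hat x_I|_2\to0$, and thus $|\hat x-\tilde x|_2\to0$.

*Step 4: all minimizers.* Suppose $\liminf\kappa>0$. By (14) and (17), $\|\hat r\|/\sqrt m\ge\mu/2$ with probability at least $1-T^{-c}$. On this event $\hat u=\sqrt m\,\hat r/\|\hat r\|$ is an exact dual solution. The smallness of $\mathcal G(\hat x)$ gives $\hat u\simeq\tilde u$, so $A^{\mathsf T}\hat u\simeq\lambda\tilde s$.

Any minimizer with $x_j>0$ forces $(A^{\mathsf T}\hat u)_j=\lambda$. Hence (16) remains true when "$\hat x_j>\epsilon$" is replaced by "some minimizer has $x_j>\epsilon$". The shift in (15) carries any minimizer with $x_j>t$ to a minimizer. Step 1 therefore produces one exceptional set $I$ valid for all minimizers, and Steps 2 and 3 are uniform over them. ∎

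## 3. Results

### 3.1 Subsampled Fourier and Hadamard Matrices

When all singular values equal $\delta^{-1/2}$, we have $\kappa=1/\rho-1/\delta$, $a=1/\delta-1$ and $b=1$. Theorem 2.1 then takes the following form.

**Theorem 3.1.** *Let $A=\sqrt{n/m}\,U_\Omega$, where $U$ is the Walsh–Hadamard, cosine or real Fourier transform, or any other orthogonal matrix satisfying (2). Put $\rho=\mathbb P(|X_0+\tau G|>\theta)$, and define $\alpha,\varsigma$ by (3). There exist $\tau,\theta>0$ with*

$$\tau^2=\sigma^2+\Big(\frac1\delta-1\Big)\varsigma^2,\qquad \min\Big\{\delta-\rho,\ \ \theta-\lambda(1-\rho)\sqrt{\sigma^2+\varsigma^2/\delta}\Big\}=0 .$$

*For any such pair, $\|\hat x-x_0\|^2/n-\alpha^2\to0$ in probability.*

The branch $\rho=\delta$ is the regime in which the normalized residual vanishes and the estimate fits the noise.

### 3.2 Gaussian and Rotationally Invariant Matrices

A Haar matrix satisfies (2) with $K=5$, with probability tending to one. To check this, write each column as a normalized Gaussian vector, apply a fourth-moment bound to the average in (2), and take a union bound over columns. By conditioning, Theorem 2.1 covers every right-rotationally invariant matrix whose singular values stay bounded away from $0$ and $\infty$. For such matrices, invariance allows the support of $x_0$ to be fixed.

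This includes i.i.d. $\mathcal N(0,1/m)$ entries, for which $\nu$ converges to the law of the Marchenko–Pastur singular values. For that law,

$$\kappa=\frac{(1-\rho)(\delta-\rho)}{\rho\delta},\qquad a=\frac{(1-\rho)^2}{\delta-\rho^2},\qquad b=\frac{\delta}{\delta-\rho^2}.$$

System (4) reduces to

$$\tau^2=\sigma^2+\alpha^2/\delta,\qquad \min\{\delta-\rho,\ \theta/\tau-\lambda\}=0 .$$

This is the fixed-point form of the Gaussian prediction in [1, 3]. The ratio $\theta/\tau$ plays the role of $\max\{\lambda,\lambda_{\rm crit}^\sigma\}$ in [1].

## 4. Conclusion

The precise error analysis of the ℓ₂-LASSO extends from Gaussian matrices to random rows of any flat orthonormal basis, with any well-conditioned spectrum. In particular, subsampled Fourier, Hadamard and Haar matrices have asymptotically the same error, although some of them have very sparse null vectors.

Two limitations remain. We obtain no useful rate of convergence. Also, when $\kappa$ vanishes and the minimizer is not unique, the theorem covers the lexicographic choice rather than all minimizers at once.
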